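# The Minimax Error of Distributed Mean Estimation to Second Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $n$ clients holds an arbitrary vector in the unit ball of $\mathbb R^d$ and sends one message to a server, which estimates the mean. Suresh, Yu, Kumar and McMahan found the order of the minimax mean squared error (MSE) when the number $b$ of bits per dimension per client is below a small constant. We treat every $n$, $d$ and $b$. With $A=1+n(4^b-1)$, the reciprocal of the minimax MSE equals
$$A+4^{-b}\ln A,$$
up to an additive error of $2$ and a factor that tends to $1$ as $d\to\infty$, uniformly in $n$ and $b$. In the high-dimensional limit we also determine the optimal communication, summed over all clients, to within $0.73d$ bits. The upper bound uses a layered code that exploits correlation unknown to the clients. The lower bound integrates Fisher information over all levels of correlation.

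## 1 Introduction

### 1.1 Background

In distributed mean estimation, client $i$ holds $X_i\in\mathbb R^d$ and a server wants $\bar X=\frac1n\sum_iX_i$. This is the aggregation step of distributed and federated optimization. Suresh et al. [1] studied it with no distributional assumption. For inputs in the unit ball and $c$ bits in total, they proved that the minimax MSE is $\Theta(\min(1,d/c))$, provided that $n$ is large enough and $c$ is at most a small multiple of $nd$. They left larger budgets open.

Later quantizers such as EDEN [2] improved the constants. Safaryan et al. [3] showed that a single unbiased compressor with $b$ bits per dimension has worst-case variance at least $1/(4^b-1)$. A scaled average of $n$ independent copies of it therefore cannot have MSE below $1/(1+n(4^b-1))$. Other protocols gain when the inputs are close together or the server has side information [4–8].

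Sharp constants are known when the inputs are Gaussian with a *known* correlation, as in the CEO problem [9–11]; see also [12]. Such results can identify a leading term. As explained in Section 1.3.2, the CEO bound misses the second term of the worst-case problem.

### 1.2 Model

We use the model of [1]. The inputs lie in the unit ball $S^d$. Each client sends one message, computed from its own input and from private and public randomness. Messages are prefix-free given the public randomness.

The cost of a protocol is its expected total number of bits, and its error is $\mathbb E\|\hat X-\bar X\|^2$. Both are maximized over inputs. Let $\mathcal E(\Pi(c),S^d)$ be the infimum of the error over protocols of cost at most $c$.

We call $r=(2\ln2)\,c/d$ the *rate*, and put
$$B=e^{r/n}=4^{c/(nd)},\qquad A=1+n(B-1),\qquad \lambda=\frac{\ln A}{B},\qquad \varepsilon=d^{-1/20}.$$
The letter $x$ denotes the reciprocal of a target error, and $z_+=\max(z,0)$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless indicated.

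### 1.3 Results and discussion

#### 1.3.1 Algorithms

**Gaussian quantization.** Each client conveys a copy of its vector with Gaussian noise, and the server shrinks the average. This gives error $1/A$ at rate about $r$.

**Layered quantization.** Each client sends short hashes of many noisy copies. The server can invert a hash only if it already predicts that client's vector well. We show that whenever it can invert no further hash, its estimate of the mean is already accurate. This gives error about $1/(A+\lambda)$.

#### 1.3.2 Minimax MSE

**Theorem 1.** There is an absolute constant $C$ such that for all $n,d\ge1$ and $c\ge0$,
$$\frac{1}{(1+C\varepsilon)(A+\lambda+1)}\ \le\ \mathcal E(\Pi(c),S^d)\ \le\ \frac{1+C\varepsilon}{A+(\lambda-2)_+}.$$

This has three consequences.

- The minimax MSE is $\Theta(1/A)$ for all parameters. This contains the theorem of [1] and covers the range left open there.
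- It is $(1+o(1))/A$ whenever $d\to\infty$ and $c/d\to\infty$.
- Its reciprocal is $A+\lambda+O(1)$ whenever $A\le d^{1/20}$. If also $n\ge r^2$, this equals $r+\ln(1+r)+O(1)$.

We can also fix the error and ask for the least communication. For $x>1$ and $t\in[0,1]$, define
$$s=t+\frac{1-t}{n},\qquad j(t)=\frac1s-\frac1{xs^2},\qquad U(t)=\frac{j(t)}{1-tj(t)}=\frac{sx-1}{t+(1-t)sx/n},\tag{1}$$
and let $L_n(x)=\int_0^1U(t)_+\,dt$.

**Theorem 2.** Fix $x>1$, and let $r^*$ be the infimum of the rates of protocols with error at most $1/x$. As $d\to\infty$:

(a) For fixed $n\ge2$, $\ L_n(x)-o(1)\le r^*\le L_n(x)+\min(1,n/x)+o(1)$.

(b) For fixed $n\ge2$, $r^*\to\ln x$ if $x\le2$, and $\liminf r^*>\ln x$ if $x>2$.

(c) If also $n\to\infty$ and $x\ge2$, then
$$x-\ln x-(2-\ln4)-o(1)\ \le\ r^*\ \le\ x-\ln x-1/x+o(1).$$

The gaps in (a) and (c) are less than $0.73d$ and $0.45d$ bits in total.

For comparison, with many clients and known correlation $t>1/x$, the Gaussian CEO rate [9] is $\ln(tx)+(1-t)(x-1/t)$. This is at most $(\sqrt x-1)^2+\ln x$. Every single prior in that family therefore falls short of (c) by at least about $2\sqrt x$. Our lower bound uses the fact that the same encoders must work for every $t$.

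Sections 2 and 3 analyze the two algorithms, and Section 4 combines them with client sampling. Section 5 proves the lower bounds. Section 6 discusses limitations.

## 2 Warm-up: Gaussian quantization

We use the Poisson functional representation of Li and El Gamal [13] and the matching lemma of Li and Anantharam [14]. We include the short proof.

The parties share a unit-intensity Poisson process of points $(z,T)\in\mathbb R^d\times\mathbb R_+$. Each point is labeled by an independent infinite string of fair bits. Let $f$ and $g$ be positive densities. The client selects the point minimizing $T/f(z)$, calls its location $Y$, and sends the first $k$ bits of its label. Among the points with this prefix, the server selects the one minimizing $T/g(z)$.

**Lemma 1.** $Y$ has density $f$. Given $Y$, the server errs with probability at most $2^{-k}f(Y)/g(Y)$.

*Proof.* The values $T/f(z)$ form a unit-rate Poisson process with independent marks of density $f$. So their minimum $E$ is standard exponential and independent of $Y\sim f$.

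Given $(E,Y)$, the other points form a Poisson process on $\{T>Ef(z)\}$. The expected number of them with $T/g(z)\le Ef(Y)/g(Y)$ is at most $Ef(Y)/g(Y)$. Each has the transmitted prefix with probability $2^{-k}$. Now average over $E$. ∎

A *copy of $X$ with precision $p$* is a sample $Y$ from $f=N(X,I/(pd))$. If $g=N(X',(\tau+1/p)I/d)$, then
$$\ln\frac{f(Y)}{g(Y)}=\frac d2\left[\ln(1+p\tau)+\frac{\|Y-X'\|^2}{\tau+1/p}-p\|Y-X\|^2\right].\tag{2}$$

**Lemma 2.** For every $p>0$, a client can convey a copy of $X\in S^d$ with precision $p$, without decoding error, at rate $\ln(1+p)+O(d^{-1/2})$.

*Proof.* Take $X'=0$, $\tau=1$ and $k_0=\lceil\frac d2\log_2(1+p)\rceil$. The client finds the least $k\ge k_0$ for which decoding succeeds. It sends $k-k_0$ in unary, followed by the $k$ label bits. Summing the tail bound of Lemma 1 gives
$$\mathbb E[k-k_0]\le3+\mathbb E\big(\log_2(f(Y)/g(Y))-k_0\big)_+.$$
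The last two terms in the bracket of (2) together have mean at most $0$ and variance $O(1/d)$. Hence $\mathbb E[k-k_0]=O(\sqrt d)$. ∎

**Theorem 3.** (i) Error $1/A$ is achievable at rate $r+O(n/\sqrt d)$. (ii) For $1<x\le2$, error $1/x$ is achievable at rate $\ln x+O(1/\sqrt d)$.

*Proof.* (i) If $r=0$, output $0$. Otherwise the clients convey independent copies $Y_i$ with precision $p=B-1$. The server outputs $\frac\alpha n\sum_iY_i$ with $\alpha=np/(1+np)$. The error is at most $(1-\alpha)^2+\alpha^2/(np)=1/A$.

(ii) One uniformly random client conveys a copy $Y$ with precision $x-1$. Let $\alpha=1-1/x\le1/2$. Then $\mathbb EY=\bar X$ and $\mathbb E\|Y\|^2\le1/\alpha$. So $\alpha Y$ has error at most $\alpha+(1-2\alpha)\|\bar X\|^2\le1/x$. ∎

## 3 Layered quantization

Layered binning for uncertain side information goes back to Heegard and Berger [15]. Decoding one client with the help of others appears in [6, 16]. The new ingredient here is a schedule of hash lengths that works for every Gram matrix of the inputs.

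Fix $n\ge2$ and $x>1$, and let $\bar p=(x-1)/n$. For $0\le p\le\bar p$, put
$$\phi_p(\kappa)=\frac{\kappa}{1+p\kappa},\qquad \Lambda=\max\Big(1,\frac{n}{x-np}\Big),\qquad\Lambda'=\frac{n-\Lambda}{n-1},$$
$$\tau(p)=\frac1n\phi_p(\Lambda)+\Big(1-\frac1n\Big)\phi_p(\Lambda'),\qquad R_n(x)=n\int_0^{\bar p}\tau(p)\,dp.$$
The expression for $\tau$ decreases in $p$ for fixed $\Lambda$. By concavity of $\phi_p$, it also decreases in $\Lambda\in[1,n]$. Thus $\tau$ is nonincreasing, with values in $[0,1]$.

Below, $p_i$ is the total precision decoded from client $i$, and $\Sigma$ bounds the server's error matrix. The next hash of client $i$ will be decodable when $\Sigma_{ii}\le\tau(p_i)$.

**Lemma 3.** Let $K\succ0$ be an $n\times n$ matrix with all $K_{ii}\le1$. Let $D=\operatorname{diag}(p_1,\dots,p_n)$ with $0\le p_i\le\bar p$, and let $\Sigma=(K^{-1}+D)^{-1}$. Then either $\Sigma\preceq(n/x)I$, or some $i$ has $p_i<\bar p$ and $\Sigma_{ii}\le\tau(p_i)$.

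*Proof.* Suppose that $\Sigma\not\preceq(n/x)I$. By continuity we may assume that every $p_i>0$. Put
$$N=D^{-1}-\Sigma=(D+DKD)^{-1},\qquad Q=D^{-1}-(n/x)I\succ0.$$
Then $N\not\succeq Q$, so $H=Q^{-1/2}NQ^{-1/2}$ has an eigenvalue below $1$. A corresponding unit eigenvector has a coordinate $i$ whose square is at least $1/n$. Write $p=p_i$.

Extend this vector to an orthonormal eigenbasis. Draw an eigenvalue of $H$ at random, with probabilities given by the squared $i$-th coordinates of the eigenvectors. Let $\zeta$ be this eigenvalue times $Q_{ii}$. Since $Q$ is diagonal,
$$\mathbb E\zeta=\frac1p-\Sigma_{ii},\qquad \mathbb E\zeta^{-1}=p+p^2K_{ii},\qquad\Pr(\zeta<Q_{ii})\ge\frac1n.$$
Define $\kappa>-1/p$ by $\zeta^{-1}=p+p^2\kappa$. Then $\phi_p(\kappa)=1/p-\zeta$, and hence
$$\mathbb E\phi_p(\kappa)=\Sigma_{ii},\qquad\mathbb E\kappa\le1,\qquad\Pr\Big(\kappa>\frac n{x-np}\Big)\ge\frac1n.\tag{3}$$

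We first show that $p<\bar p$. We have $H\preceq Q^{-1}D^{-1}\preceq xI$. If $p=\bar p$, then $\zeta\le xQ_{ii}=1/p$, so $\kappa\ge0$. But (3) then gives $\Pr(\kappa>n)\ge1/n$, which contradicts $\mathbb E\kappa\le1$.

Next let $\ell$ be the tangent to $\phi_p$ at $\Lambda'$. It is increasing. The gap $\ell-\phi_p$ is nonnegative on $(-1/p,\infty)$ and increasing on $[\Lambda',\infty)$. Therefore
$$\mathbb E(\ell-\phi_p)(\kappa)\ge\tfrac1n(\ell-\phi_p)(\Lambda).$$
This follows from (3) if $\Lambda>1$, and the right side is zero if $\Lambda=1$. Since $\Lambda/n+(1-1/n)\Lambda'=1$, we obtain
$$\Sigma_{ii}\le\ell(1)-\tfrac1n(\ell-\phi_p)(\Lambda)=\tau(p).\qquad∎$$

**Theorem 4.** If $\varepsilon\le1/18$ and $n,x\le2\varepsilon^{-7/2}$, then error $(1+O(\varepsilon))/x$ is achievable at rate $R_n(x)+O(\varepsilon)$.

*Proof.* Scale the inputs so that $\|X_i\|^2\le1-9\varepsilon$. Undoing this multiplies the error by $1+O(\varepsilon)$. Let
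$$\gamma=\varepsilon^9,\qquad J=\lceil x/\varepsilon\rceil,\qquad\delta=\bar p/J,$$
so that $nJ=O(\varepsilon^{-8})$. Call an event *negligible* if its probability is $O(e^{-\Omega(d\gamma^2)})$. Note that $d\gamma^2=d^{1/10}$.

*Encoding.* Each client first conveys a pilot copy $P_i$ with precision $\varepsilon/n$, using Lemma 2. Then, for $l=0,\dots,J-1$, it selects a copy with precision $\delta$ and sends
$$k_l=\Big\lceil\frac d{2\ln2}\big(\delta\,\tau(l\delta)+3\gamma\big)\Big\rceil$$
bits of its label. Every copy uses its own independent Poisson process. Since $\tau$ is monotone with values in $[0,1]$, the total rate is at most
$$\varepsilon+O(n/\sqrt d)+R_n(x)+n\delta+O(nJ\gamma)=R_n(x)+O(\varepsilon).$$

*Estimating the Gram matrix.* Let $K^0_{ij}=\langle X_i,X_j\rangle$. By Gaussian and chi-square tail bounds, $\langle P_i,P_j\rangle-(n/\varepsilon)\mathbf 1_{i=j}$ is within $\gamma n/\varepsilon$ of $K^0_{ij}$, outside a negligible event. If this holds for all entries, the error in operator norm is at most $n^2\gamma/\varepsilon\le4\varepsilon$.

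Adding $5\varepsilon I$ then gives the server a matrix $K\succ K^0$ with $K_{ii}\le1$. We condition on pilots for which this holds. (If $K$ is not positive definite or has a diagonal entry above $1$, the server outputs $0$.)

*Decoding.* Start with all $p_i=0$, and define $D$ and $\Sigma$ as in Lemma 3. Let $T_i$ be $\delta$ times the sum of the decoded copies of client $i$, excluding the pilot. Put $\hat X_i=\sum_j\Sigma_{ij}T_j$.

While $\Sigma\not\preceq(n/x)I$, the server takes the least index $i$ given by Lemma 3. It decodes copy $l=p_i/\delta$ of that client using
$$g=N\big(\hat X_i,\ (\tau(p_i)+1/\delta)I/d\big),$$
and increases $p_i$ by $\delta$. This stops within $nJ$ steps. The output is the projection of $\frac1n\sum_i\hat X_i$ onto $S^d$.

*Error.* The order of the steps depends only on $K$. Consider the ideal run in which every step returns the correct copy. Write vectors as rows. Then $T=DX+Z$, where the rows of $Z$ are independent centered isotropic Gaussians with $\mathbb E\|Z_i\|^2=p_i$. Thus $\hat X-X=-\Sigma K^{-1}X+\Sigma Z$, and
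$$\mathbb E(\hat X-X)(\hat X-X)^\top=\Sigma(K^{-1}K^0K^{-1}+D)\Sigma\preceq\Sigma.\tag{4}$$
At termination, the ideal error is at most $\mathbf 1^\top\Sigma\mathbf 1/n^2\le1/x$.

At a step that decodes $Y$, the ideal predictor $\hat X_i$ is independent of the current Poisson process, so Lemma 1 applies. The vector $Y-\hat X_i$ is Gaussian with isotropic covariance. By (4), its expected squared norm is at most $\tau(p_i)+1/\delta$. Outside a negligible event,
$$\|Y-\hat X_i\|^2\le(1+\gamma)(\tau(p_i)+1/\delta)\quad\text{and}\quad\delta\|Y-X_i\|^2\ge1-\gamma.$$
Equation (2) then gives $2^{-k_l}f(Y)/g(Y)\le e^{-d\gamma/2}$.

So the pilots are good and the real run equals the ideal run, outside $O(n^2+nJ)$ negligible events. Their total probability is $O(\varepsilon/x)$, and the squared error is always at most $4$. ∎

The next lemma evaluates the rate. Its proof is in Appendix A.

**Lemma 4.** (i) With $w=\min(x,n)$,
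$$R_n(x)=\Big(1-\frac1n\Big)L_n(x)+\ln\frac xw+\frac{w-1}x\ \le\ L_n(x)+\min(1,n/x).$$
(ii) If $\lambda>2$, then $R_n(A+\lambda-2)\le r$.

## 4 Communication MSE trade-off

When $n$ is large, we control the per-client overhead by sampling clients, as in [1]. Write
$$x_n^-(r)=A+(\lambda-2)_+,\qquad x_n^+(r)=A+\lambda+1.$$
Both lie in $[A,2A]$.

**Lemma 5.** If $r\le r'\le r+O(\varepsilon)\min(n,1+r)$, then $x_n^\pm(r')\le(1+O(\varepsilon))\,x_n^\pm(r)$.

*Proof.* Considering $r\le n$ and $r>n$ separately shows that $B\min(n,1+r)\le eA$. Hence
$$A(r')-A(r)=nB\big(e^{(r'-r)/n}-1\big)=O(\varepsilon)A(r).$$
Also $\lambda(r')\le B^{-1}\ln A(r')\le\lambda(r)+O(\varepsilon)$. ∎

*Proof of the upper bound in Theorem 1.* For rates $O(\varepsilon)$, the output $0$ suffices by Lemma 5. By the same lemma, it remains to achieve error $(1+O(\varepsilon))/x^-_n(r)$ at rate $r+O(\varepsilon)\min(n,1+r)$.

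Use public randomness to choose $m=\min(n,\lceil(1+r)/\varepsilon^2\rceil)$ clients uniformly. Let $A_m$ and $\lambda_m$ be the values for $m$ clients, and put $x=x^-_m(r)$. We estimate the mean of the chosen clients with error $(1+O(\varepsilon))/x$ as follows.

- Suppose that $\varepsilon>1/18$, or $\lambda_m\le2$, or $A_m>\varepsilon^{-3/2}$. Then $x\le(1+O(\varepsilon))A_m$; in the last case use $\ln A_m\le3A_m^{1/3}$. Apply Theorem 3(i). Its overhead $O(m/\sqrt d)$ is $O(\varepsilon)\min(n,1+r)$.
- Otherwise $1+r\le A_m\le\varepsilon^{-3/2}$, so $m,x\le2\varepsilon^{-7/2}$. Also $m\ge2$, because $\lambda_1<1$. Apply Theorem 4 and Lemma 4(ii).

If $m=n$, we are done. If $m<n$, then $r/m\le\varepsilon^2$ and $x\le2A_m\le4(1+r)$. Sampling has MSE at most $1/m\le4\varepsilon^2/x$. By Minkowski's inequality, the total error is $(1+O(\varepsilon))/x$. Finally, $A_m\ge A$ and $\lambda_m\ge(1-\varepsilon^2)\ln A\ge\lambda-\varepsilon^2A$, so $x_n^-(r)\le(1+\varepsilon^2)x$. ∎

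*Proof of the upper bounds in Theorem 2.* For (a), apply Theorem 4 and Lemma 4(i) at a fixed $x'>x$, and then let $x'\downarrow x$. Part (b) is Theorem 3(ii).

For (c), fix $x'>x$ and run Theorem 4 on a random set of $m$ clients, with $m$ a large constant. The root MSE is at most $x'^{-1/2}+m^{-1/2}+o(1)\le x^{-1/2}$. Since $U_+\le x'$, dominated convergence gives $L_m(x')\to x'-1-\ln x'$ as $m\to\infty$. By Lemma 4(i), $R_m(x')\to x'-\ln x'-1/x'$. Let $x'\downarrow x$. ∎

## 5 Lower bounds

We first allow inputs in $\mathbb R^d$. For $t\in[0,1]$, let $\mu_t$ be the prior
$$X_i=\theta+\sqrt{1-t}\,Z_i,\qquad\theta\sim N(0,tI),\quad Z_i\sim N(0,I),$$
with $\theta,Z_1,\dots,Z_n$ independent.

Let $M=(M_1,\dots,M_n)$ be the messages and $\omega$ the public randomness. Define the *entropy rate* as $\frac2d\sum_iH(M_i\mid\omega)$, with entropy in nats. It does not depend on $t$, because each $X_i$ is always standard Gaussian.

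The proof applies the van Trees inequality [17] at every $t$. It then adds the resulting bounds using Föllmer's entropy formula; see [18].

**Theorem 5.** Let $x>1$. Suppose that a protocol has MSE at most $d/x$ under every $\mu_t$. Then for every $t_0\in[0,1]$, its entropy rate is at least
$$\Gamma(t_0)=-\ln\big(1-t_0j(t_0)\big)+\int_{t_0}^1U(t)_+\,dt.$$

*Proof.* For $t<1$, let $F_{i,m}(t,\theta)=\Pr(M_i=m\mid\theta,\omega)$ under $\mu_t$. This is a fixed $[0,1]$-valued function, the encoder's probability of sending $m$, smoothed by $N(0,(1-t)I)$. Discard messages of probability zero. Then $F_{i,m}$ is positive and smooth, and Cauchy–Schwarz gives
$$\|\nabla F_{i,m}\|^2\le F_{i,m}/(1-t).\tag{5}$$
The score of the $i$-th message is
$$v_i=\nabla\ln F_{i,M_i}(t,\theta)=\mathbb E[Z_i\mid\theta,M_i,\omega]/\sqrt{1-t}.$$
Given $(\theta,\omega)$, the scores are independent and centered. Let $u_i(t)=\mathbb E\|v_i\|^2/d$, which is finite.

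*Accuracy requires Fisher information.* Let $t>0$, with $s$ and $j$ as in (1). The vector $\theta-(t/s)\bar X$ is independent of all the inputs and has coordinate variance $t-t^2/s$. So $\hat\theta=(t/s)\hat X$ satisfies
$$\frac1d\mathbb E\|\hat\theta-\theta\|^2\le t-\frac{t^2}s+\frac{t^2}{s^2x}=t\big(1-tj(t)\big).\tag{6}$$
For $t<1$, the score of the joint law of $(\theta,M)$ given $\omega$ is $S=\sum_iv_i-\theta/t$. Integration by parts gives $\mathbb E\langle\hat\theta-\theta,S\rangle=d$. Also $\mathbb E\|S\|^2=d\,(1/t+\sum_iu_i(t))$. By Cauchy–Schwarz and (6),
$$\sum_iu_i(t)\ge\frac1{t(1-tj(t))}-\frac1t=U(t).\tag{7}$$

*Fisher information requires entropy.* Let $(\theta_t)$ be a standard Brownian motion, and write $F=F_{i,m}(t,\theta_t)$. This is a martingale, and Itô's formula gives
$$d(F\ln F)=(1+\ln F)\,\nabla F\cdot d\theta_t+\frac{\|\nabla F\|^2}{2F}\,dt.$$
By (5), the stochastic integrand is bounded on $[t_0,t_1]$ for any $t_1<1$. Integrate over this interval, take expectations, and use $F\ln F\le0$ at $t_1$. Letting $t_1\uparrow1$ and summing over $m$ yields
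$$\frac d2\int_{t_0}^1u_i(t)\,dt\le H(M_i\mid\theta,\omega),\tag{8}$$
where the right side is computed under $\mu_{t_0}$.

*Combining the two.* Under $\mu_{t_0}$, the messages are independent given $(\theta,\omega)$. Hence
$$\sum_iH(M_i\mid\omega)\ge H(M\mid\omega)=I(\theta;M\mid\omega)+\sum_iH(M_i\mid\theta,\omega).$$
By (6) and the Gaussian rate–distortion bound, $I(\theta;M\mid\omega)\ge-\frac d2\ln(1-t_0j(t_0))$. This is trivial when $t_0=0$. Now apply (8), (7) and $u_i\ge0$. ∎

Note that $\Gamma(0)=L_n(x)$ and $\Gamma(1)=\ln x$. The next lemma is proved in Appendix B.

**Lemma 6.** If $x>1$ and $L_n(x)\le r$, then $x\le x_n^+(r)$.

We now pass from Gaussian inputs to the ball. The reduction must lose little even when $n$ is huge or the error is tiny.

**Lemma 7.** Fix $\kappa\in(0,1)$. A protocol on $S^d$ with rate $r$ and error $E$ yields a protocol on $\mathbb R^d$ such that:

- its entropy rate is at most $r+O(\varepsilon)\min(n,1+r)$, with a constant independent of $\kappa$;
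- under every $\mu_t$, its MSE divided by $d$ is at most $(1+O_\kappa(\varepsilon))E+\kappa\varepsilon/A$.

*Proof.* Let $a=1/(1+C_\kappa\varepsilon)$ with $C_\kappa\ge1$, and put $X_i'=\sqrt{a/d}\,X_i$. Let $V_i=0$ if $X_i'\in S^d$. Otherwise let $V_i$ be a nearest point of $d^{-1/2}\mathbb Z^d$ to $X_i'$. Then $X_i'-V_i\in S^d$ and $\|V_i\|\le\frac32\|X_i'\|$. By Cauchy–Schwarz and the Chernoff bound,
$$\eta:=\mathbb E\|V_i\|^2/a\ \le\ 4\Pr(\chi_d^2>d/a)^{1/2}\ \le\ 4e^{-C_\kappa d\varepsilon^2/16}.$$
Choose $C_\kappa$ so that $\eta\le\kappa\varepsilon^2/2$ for all $d$.

Run the given protocol on the vectors $X_i'-V_i$. In addition, use fresh public coins to select each client independently with probability $q=\min(1,(1+r)/n)$. Selected clients also send $V_i$. The server adds $1/(nq)$ times the sum of the received $V_i$ to its estimate, and multiplies by $\sqrt{d/a}$.

Given the inputs, the correction is unbiased and independent of the original estimate. So the MSE divided by $d$ is at most $E/a+(1-q)\eta/(nq)$. The last term vanishes unless $n>1+r$. In that case $A\le2(1+r)$, so the term is at most $\kappa\varepsilon/A$.

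The original messages are prefix-free, so they contribute at most $r$ to the entropy rate. By symmetry, each integer coordinate $N$ of $\sqrt d\,V_i$ has $\mathbb E|N|\le\mathbb EN^2\le\eta$. Comparison with the law proportional to $\eta^{|k|}$ on $\mathbb Z$ gives
$$H(N)\le\eta\ln\frac1\eta+\ln\frac{1+\eta}{1-\eta}=O(\varepsilon).$$
The extra entropy rate is thus $O(\varepsilon nq)$. ∎

*Proof of the lower bound in Theorem 1.* Apply Lemma 7, Theorem 5 with $t_0=0$, Lemma 6 and Lemma 5, in that order. For an absolute constant $C'$ independent of $\kappa$,
$$(1+O_\kappa(\varepsilon))E+\frac{\kappa\varepsilon}A\ \ge\ \frac1{(1+C'\varepsilon)\,x_n^+(r)}.$$
(This is trivial if the left side is at least $1$.) Take $\kappa=1/(4+4C')$. Since $x_n^+(r)\le2A$, the term $\kappa\varepsilon/A$ is at most $\varepsilon/2$ times the right side. Subtracting it proves the bound. ∎

*Proof of the lower bounds in Theorem 2.* We may assume that the rate is bounded. Lemma 7 then changes the rate and the normalized error by $o(1)$. So Theorem 5 bounds $r^*$ from below, up to $o(1)$.

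For (a), take $t_0=0$.

For (b), take $t_0=1$. If $x>2$ and $n\ge2$, then near $t=1$ we have $U>0$ and $j'<0$. There $\Gamma'(t)=tj'(t)/(1-tj(t))<0$, so some $t_0<1$ has $\Gamma(t_0)>\ln x$.

For (c), take $t_0=2/x$. As $n\to\infty$,
$$\Gamma(2/x)\to\ln2+\int_{2/x}^1\Big(x-\frac1t\Big)dt=x-\ln x-2+\ln4.\qquad∎$$

## 6 Practical considerations

These results describe information-theoretic limits. The protocols use unlimited public randomness, and we give no efficient implementation. We have not optimized the exponent $1/20$, and Theorem 1 resolves the term $\lambda$ only when it dominates $1+\varepsilon A$. For errors below $1/2$, the exact additive constant remains open. Theorem 2(c) confines it to an interval of length less than $2-\ln4$ when there are many clients.

## A Proof of Lemma 4

**(i)** Let
$$\Phi(s,u)=\ln(1+su)+(n-1)\ln\Big(1+\frac{(1-s)u}{n-1}\Big).$$
Along the path $u=np$, $s=\Lambda/n$, we have $\tau=\partial_u\Phi$. The path runs from $(1/w,0)$ to $(1,x-1)$, so $R_n(x)=\ln x-\int\partial_s\Phi\,ds$.

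Wherever $s$ varies, $u=x-1/s$. With $t$ as in (1),
$$-\partial_s\Phi=\frac{u}{1+(1-t)u/n}-\frac u{1+su}=U-j.$$
We have $ds=(1-1/n)\,dt$, and $U\ge0$ exactly when $s\ge1/w$. Also $\int_{1/w}^1j\,ds=\ln w-(w-1)/x$. This proves the identity.

For the inequality, it suffices to show that $L_n(x)\ge n\ln(x/w)$. This is trivial for $x\le n$. For $x>n$ we have $u\ge x-n$, so
$$L_n(x)\ge\int_0^1\frac{x-n}{1+(1-t)(x-n)/n}\,dt=n\ln\frac xn.$$

**(ii)** Let $\kappa=\Lambda$ with probability $1/n$, and $\kappa=\Lambda'$ otherwise. Since $\mathbb E\kappa=1$,
$$\frac1{1+p}-\tau(p)=\mathbb E\,\frac{p(\kappa-1)^2}{(1+p)^2(1+p\kappa)}.$$
Keep only the atom $\Lambda$, substitute $v=x-np$, and use $1+p\le z:=1+x/n$. This gives
$$n\ln(1+\bar p)-R_n(x)\ \ge\ \frac1{z^2}\int_1^w\Big(1-\frac vx\Big)\Big(1-\frac vn\Big)^2\frac{dv}v\ \ge\ \frac{\ln x-1-\ln(2z-1)}{z^2}.\tag{9}$$
For the last step, let $v_0=x/(2z-1)\le w$. The product of the two factors in the integrand is at least $(1-v/v_0)_+$, so the integral is at least $\ln v_0-1$.

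Now take $x=A+\lambda-2$. Then $z=B+(\lambda-1)/n$ and
$$n\ln(1+\bar p)\le r+\frac{\lambda-2}B.$$
We have $\ln x\ge\lambda B$ and $nB\ge A\ge e^\lambda$. Also $\lambda(\lambda-1)e^{-\lambda}<1/3$. Hence
$$\frac{\ln x}{z^2}\ge\frac\lambda B\Big(1-\frac{2(\lambda-1)}{nB}\Big)\ge\frac{\lambda-2/3}B.$$
Finally, $1+\ln(2z-1)\le4z/3$, as one checks at the critical point $z=5/4$. Since $z\ge B$, the right side of (9) is at least $(\lambda-2)/B$. Therefore $R_n(x)\le r$. ∎

## B Proof of Lemma 6

Put $\bar p=(x-1)/n$, $y=1+\bar p$, $h=1-t$ and $U_0(t)=(x-1)/(1+h\bar p)$. Then $\int_0^1U_0\,dt=n\ln y$, and
$$U_0-U=\frac{1-s}{(1+h\bar p)(t+hsx/n)}\le\frac h{t(1+h\bar p)^2},$$
where we used $s\ge t$.

Substitute $g=t/(1+h\bar p)\in[0,1]$. Then $dg=y(1+h\bar p)^{-2}dt$ and $(1-g)/g=hy/t$. Hence
$$(U_0-U)\,dt\le\frac{1-g}{y^2g}\,dg,\qquad U_0\,dt\le(x-1)\,dg.$$
Since $U_0-U_+=\min(U_0-U,\,U_0)$,
$$n\ln y-L_n(x)\le\frac1{y^2}\int_0^1\min\Big(\frac{1-g}g,\ y^2(x-1)\Big)dg=\frac{\ln(1+y^2(x-1))}{y^2}.$$

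We may assume that $x>A$, so $y>B$. Using $L_n(x)\le r=n\ln B$,
$$x-A=n(y-B)\le ny\ln\frac yB\le\frac{\ln(1+y^2(x-1))}y.\tag{10}$$
For $z\ge0$ we have $\ln(1+z^2)\le0.9z$, by the cubic Taylor polynomial of $e^{0.9z}$ and the AM–GM inequality. So (10) gives $x-A\le0.9\sqrt{x-1}\le0.45x$. Thus $x/A\le1/0.55<e^2/4$. Applying (10) again,
$$x-A\le\frac{\ln(y^2x)}y\le\frac{\ln A}B+\frac{2\ln(ey/2)}y\le\lambda+1,$$
because $\ln(ey/2)\le y/2$. ∎
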